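# A nonmonotone line search with optimal complexity for Lipschitz weakly convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a sum $f+g$ of two weakly convex, possibly nonsmooth functions, assumed bounded below. We use a proximal subgradient method with an averaged nonmonotone line search, in which the averaging weight is tied to the stepsize and steps are accepted by comparing actual and predicted decrease. If $f$ is Lipschitz, the fourth powers of the gradient norms of the Moreau envelope are summable along the whole run, with a dimension-free bound. Hence all but $\mathcal O(\varepsilon^{-4})$ iterates are $\varepsilon$-stationary, for every $\varepsilon$ at once, and this exponent is optimal. If $\nabla f$ is $\nu$-Hölder, the same method gives $\mathcal O(\varepsilon^{-4/(1+\nu)})$. It needs no constant of $f$, no target accuracy and no prescribed sequence of stepsizes or tolerances. Under the Kurdyka–Łojasiewicz property, bounded iterates converge to a single stationary point, with last-iterate rates when a Łojasiewicz exponent exists.

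**Keywords.** Weakly convex optimization · Nonmonotone line search · Proximal subgradient method · Oracle complexity · Kurdyka–Łojasiewicz property

**AMS MSC.** 49J52 · 65K05 · 90C26 · 90C60

## 1 Introduction

This paper concerns the composite problem

$$
\operatorname*{minimize}_{x\in\mathbb X}\ \varphi(x):=f(x)+g(x) \tag{P}
$$

on a Euclidean space $\mathbb X$. The function $f:\mathbb X\to\mathbb R$ is accessed through values and subgradients, and $g:\mathbb X\to\mathbb R\cup\{\infty\}$ through values and its proximal mapping. Both are weakly convex, and neither needs to be differentiable. A typical $f$ is a robust loss $\|F(x)\|_1$, where $F$ has a Lipschitz Jacobian.

For continuously differentiable $f$, De Marchi [7] analyzed a proximal gradient method that compares each trial point with the averaged merit

$$
\Phi_k=(1-p_k)\Phi_{k-1}+p_k\varphi(x^k),\qquad p_k\ge p_{\min}>0 .
$$

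He showed that it has the guarantees of the monotone method. His complexity bounds for stationarity assume a locally Lipschitz gradient, a hypothesis he suggests may be unavoidable [7, §4.1].

We ask whether nonmonotonicity can give guarantees that the monotone method lacks. At a convex kink a negative subgradient may point uphill, and monotone backtracking can stall. The nonmonotone method can cross the kink by spending its *slack* $\Phi_k-\varphi(x^k)$. Progress replenishes the slack, while averaging and uphill steps consume it. We prove that, with suitable weights and acceptance test, this feedback produces stepsizes good enough for the optimal worst-case complexity.

### 1.1 Related Work

Nonmonotone line searches go back to Grippo, Lampariello and Lucidi [10], and the averaged merit to Zhang and Hager [26]. For differentiable $f$, the proximal theory of [7, 14] was extended in [11, 13] to convergence of the whole sequence, under the Kurdyka–Łojasiewicz (KL) property and local Lipschitz continuity of $\nabla f$. Kanzow, Krüger and Lehmann [12] treat nonsmooth upper-$\mathcal C^2$ objectives. These satisfy a descent lemma, which excludes convex kinks. Kume and Yamada [15] combine a nonmonotone search with smoothing.

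For convex nonsmooth problems, backtracking works if a tolerance is supplied from outside. Nesterov's universal method [19] uses the target accuracy, and Ferreira et al. [8] use a prescribed sequence. The level method of Goffin and Kiwiel [9] adjusts a target gap according to observed progress, much as our slack does.

For Lipschitz weakly convex problems, Davis and Grimmer [6] and Davis and Drusvyatskiy [4] obtained the complexity $\mathcal O(\varepsilon^{-4})$. We use the Moreau envelope argument of [4], which was extended to proximally smooth sets in [5]. Li and Pan [16] proved that the exponent $4$ cannot be improved in a dimension-free bound for deterministic first-order methods.

The closest adaptive guarantees concern inexact proximal point and bundle schemes [17, 18, 25, 27]. In particular, the method of Liao and Zheng [18] attains $\mathcal O(\varepsilon^{-4})$ and improves to $\mathcal O(\varepsilon^{-2})$ on smooth problems. It convexifies its subproblems with a known weak convexity modulus, and its guarantees concern the proximal centers. The schemes in [25, 27] adapt the modulus or the proximal parameter. Our method has no proximal centers, cutting planes or estimates of the modulus of $f$, and our bound counts every iterate. We know of no earlier complexity bound on this class for a subgradient line search whose only tolerance is its own nonmonotonicity.

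### 1.2 Contribution

We analyze Algorithm 3.1, a modification of [7, Alg. 3.1], for weakly convex $f$ and $g$ with $\inf\varphi>-\infty$. Let $\varphi_\lambda$ be the Moreau envelope and $P:=\varphi-\varphi_\lambda$.

- **Summability.** If $f$ is Lipschitz ($\nu=0$) or has a $\nu$-Hölder gradient, then $\sum_k P(x^k)^{2/(1+\nu)}<\infty$, with a dimension-free estimate (Theorem 4.7). This is the nonsmooth counterpart of the summability of squared residuals behind [7].
- **Complexity.** Under the same hypotheses, only $\mathcal O(\varepsilon^{-4/(1+\nu)})$ iterates fail to be $\varepsilon$-stationary. With a doubling rule for the trial stepsize, backtracking costs a constant factor, so the oracle complexity has optimal order in $\varepsilon$ for $\nu=0$ (Corollary 4.8). We also give a computable stopping test (Corollary 4.9) and, for Lipschitz $f$, cover proximally smooth constraint sets (Corollary 4.10).
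- **Convergence of the iterates.** Bounded iterates converge under the KL property. The last-iterate rates adapt to both $\nu$ and the KL exponent (Theorem 4.11).
- **Separation.** No predetermined stepsize sequence satisfies our summability estimate uniformly, even for convex Lipschitz functions of one variable (Proposition 5.1).

Our assumption on $g$ is stronger than that of [7]. It does not cover the $\ell_0$ penalty.

### Outline

Section 2 recalls the stationarity measures, and Section 3 states the method. Section 4 contains the analysis, Section 5 examines two simpler stepsize strategies, and Section 6 concludes.

## 2 Preliminaries

We write $\partial h$ for the limiting subdifferential, $\iota_Z$ for the indicator of a set $Z$, and $\operatorname{prox}_{\gamma h}(x):=\arg\min_y\{h(y)+\frac1{2\gamma}\|y-x\|^2\}$; see [20]. A function $h$ is *$\rho$-weakly convex*, with $\rho\ge0$, if $h+\frac\rho2\|\cdot\|^2$ is convex. In that case

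$$
h(y)\ge h(x)+\langle v,y-x\rangle-\tfrac\rho2\|y-x\|^2\qquad\text{for all }v\in\partial h(x),\ y\in\mathbb X. \tag{2.1}
$$

A finite weakly convex function is locally Lipschitz and has nonempty, locally bounded subdifferentials.

A proper lower semicontinuous (lsc) function $h$ has the *KL property* at $\bar x$ if

$$
\phi'(h(x)-h(\bar x))\operatorname{dist}(0,\partial h(x))\ge1 \tag{2.2}
$$

for all $x$ near $\bar x$ with $0<h(x)-h(\bar x)<r_0$. Here $r_0>0$, and $\phi$ is concave and continuous on $[0,r_0)$ and $\mathcal C^1$ on $(0,r_0)$, with $\phi(0)=0$ and $\phi'>0$. The *exponent* is $\vartheta$ if one can take $\phi(r)=cr^{1-\vartheta}$. Semialgebraic functions have this property with some exponent $\vartheta\in[\frac12,1)$; see [2, 3]. If $h$ is constant on a compact set and has the KL property at each of its points, then a single $\phi$ works near the whole set [3, Lemma 6].

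### 2.1 Stationarity Concepts

For $\lambda>0$, define the Moreau envelope and the *proximal gap*

$$
\varphi_\lambda(x):=\inf_w\Big\{\varphi(w)+\tfrac1{2\lambda}\|w-x\|^2\Big\},\qquad P(x):=\varphi(x)-\varphi_\lambda(x)\ge0 .
$$

Suppose that $\varphi$ is proper, lsc and $\rho$-weakly convex, with $\lambda\rho\le\frac12$. Then $z=\operatorname{prox}_{\lambda\varphi}(x)$ is unique, $\varphi_\lambda$ is $\mathcal C^1$, and $\nabla\varphi_\lambda(x)=(x-z)/\lambda\in\partial\varphi(z)$; see [4]. We call $x$ *$\varepsilon$-stationary* if $\|\nabla\varphi_\lambda(x)\|\le\varepsilon$. Such a point lies within $\lambda\varepsilon$ of a point $z$ with $\operatorname{dist}(0,\partial\varphi(z))\le\varepsilon$.

**Lemma 2.1.** *In this setting, for $x\in\operatorname{dom}\varphi$ and $y\in\mathbb X$,*

$$
\lambda^2\|\nabla\varphi_\lambda(x)\|^2=\|x-z\|^2\le4\lambda P(x), \tag{2.3}
$$

$$
\varphi_\lambda(y)\ge\varphi_\lambda(x)-P(x)-\tfrac3{2\lambda}\|y-x\|^2 . \tag{2.4}
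$$

*Proof.* Strong convexity gives $\varphi(w)+\frac1{2\lambda}\|w-x\|^2\ge\varphi_\lambda(x)+\frac1{4\lambda}\|w-z\|^2$ for all $w$. Taking $w=x$ proves (2.3). With $d=\|y-x\|$, the same inequality gives

$$
\varphi(w)+\frac{\|w-y\|^2}{2\lambda}\ge\varphi_\lambda(x)+\frac{\|w-z\|^2}{4\lambda}-\frac{(\|w-z\|+\|z-x\|)d}{\lambda}+\frac{d^2}{2\lambda}.
$$

Apply $rd\le r^2/4+d^2$ with $r=\|w-z\|$ and with $r=\|z-x\|$, use (2.3), and minimize over $w$. ∎

## 3 Methods

Let $\rho_g$ be a weak convexity modulus of $g$. Given $v^{k-1}\in\partial f(x^{k-1})$, iteration $k$ uses the model

$$
Q_k^\gamma(y):=f(x^{k-1})+\langle v^{k-1},y-x^{k-1}\rangle+g(y)+\tfrac1{2\gamma}\|y-x^{k-1}\|^2 .
$$

> **Algorithm 3.1** (Nonmonotone proximal subgradient method for (P)).
>
> **Data:** $x^0\in\operatorname{dom}g$, an initial slack $s_0>0$, and $0<\gamma_{\min}\le\tau$ with $\tau\rho_g\le\frac12$.
>
> Set $\Phi_0:=\varphi(x^0)+s_0$ and $\gamma_0:=\tau$. For $k=1,2,\dots$:
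>
> 1. Take any $v^{k-1}\in\partial f(x^{k-1})$ and any $\gamma_k\in[\min\{\gamma_{\min},2\gamma_{k-1}\},\tau]$.
> 2. Compute $x^k:=\operatorname{prox}_{\gamma_kg}(x^{k-1}-\gamma_kv^{k-1})$ and $E_k:=Q_k^{\gamma_k}(x^k)$.
> 3. If $\Phi_{k-1}-\varphi(x^k)<\frac34(\Phi_{k-1}-E_k)$, halve $\gamma_k$ and return to Step 2.
> 4. Set $p_k:=\gamma_k/(\gamma_k+\tau)$ and $\Phi_k:=(1-p_k)\Phi_{k-1}+p_k\varphi(x^k)$.

Each execution of Step 2 is a *trial*. The condition $\tau\rho_g\le\frac12$ makes the model strongly convex, and it is void for convex $g$. Step 1 admits safeguarded spectral stepsizes, as in [7]. It also admits the *doubling rule*, whose first trial stepsize is $\min\{2\gamma_{k-1},\tau\}$.

There are three substantive changes from [7].

- The initial slack is positive, so the method can start at a kink.
- The weight $p_k$ vanishes with the stepsize, so a short step loses little slack through averaging.
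- Step 3 compares actual and predicted decrease, both measured from the merit. This form of test comes from nonmonotone trust-region methods [24]. For smooth $f$, the value $E_k$ is the forward-backward envelope [23] at $x^{k-1}$.

By (4.1) and (4.3) below, accepted steps also satisfy the sufficient decrease condition of [7] with $\alpha_k=\frac58$.

### 3.1 Termination Criteria

The usual residual $\|x^k-x^{k-1}\|/\gamma_k$ need not vanish when $f$ is nonsmooth. We propose instead to stop at iteration $n$ if, for some $m<n$,

$$
\gamma_{m+1}+\dots+\gamma_n\ge3\tau\qquad\text{and}\qquad\Phi_m-\Phi_n\le\tau\varepsilon^2 . \tag{3.1}
$$

Corollary 4.9 justifies this test. The tolerance does not influence the iterates, so we analyze the infinite run.

## 4 Convergence Analysis

Unless stated otherwise, we assume the following.

> **(A1)** $f:\mathbb X\to\mathbb R$ is $\rho_f$-weakly convex.
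>
> **(A2)** $g$ is proper, lsc and $\rho_g$-weakly convex.
>
> **(A3)** $\inf\varphi>-\infty$.

Put $\rho:=\rho_f+\rho_g$. Fix $\lambda\in(0,\tau]$ with $\lambda\rho\le\frac12$, and let $\omega:=\tau/\lambda\ge1$ and $\kappa:=10^{-5}$. These quantities enter only the analysis. We write $C$ for absolute constants and $C_\omega$ for constants depending only on $\omega$. Both may change from line to line.

Some results also use the following bound, for some $\nu\in[0,1]$ and $L>0$.

> **(H$_\nu$)** Every trial point $y$ of every iteration $k$ satisfies
> $$f(y)\le f(x^{k-1})+\langle v^{k-1},y-x^{k-1}\rangle+L\|y-x^{k-1}\|^{1+\nu}.$$

This holds with $\nu=0$ and $L=2G$ if $f$ is $G$-Lipschitz. It holds with $\nu>0$ if $\nabla f$ is $\nu$-Hölder with constant $L$. We set $\delta:=\frac{1-\nu}{1+\nu}$, so that $1+\delta=\frac2{1+\nu}$.

For accepted steps, define

$$
a_k:=\Phi_{k-1}-\varphi(x^k),\qquad e_k:=\Phi_{k-1}-E_k,\qquad t_k:=\frac{\gamma_k}{1-\rho_g\gamma_k}\in[\gamma_k,2\gamma_k].
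$$

These are the actual decrease, the predicted decrease and an effective stepsize. The slack and the *envelope slack* are

$$
s_k:=\Phi_k-\varphi(x^k),\qquad S_k:=\Phi_k-\varphi_\lambda(x^k)=s_k+P(x^k).
$$

For $m\le n$, let $T_{m,n}:=\sum_{k=m+1}^nt_k$ and $W_{m,n}:=\sum_{k=m+1}^nt_ka_k$.

**Lemma 4.1** (Well-definedness and descent). *Every iteration ends after finitely many trials. For $k\ge1$ and $z\in\operatorname{dom}g$,*

$$
0<s_{k-1}\le e_k\le\tfrac43a_k,\qquad \tfrac12a_k\le s_k\le a_k,\qquad \Phi_{k-1}-\Phi_k=\gamma_ks_k/\tau, \tag{4.1}
$$

$$
\|x^k-z\|^2\le(1+\rho t_k)\|x^{k-1}-z\|^2+2t_k\big(\varphi(z)-\Phi_{k-1}+e_k\big). \tag{4.2}
$$

*Consequently $\Phi_k$ decreases strictly to some $\varphi_\star\ge\inf\varphi$, and*

$$
\|x^k-x^{k-1}\|^2\le2t_ke_k,\qquad \tau(\Phi_m-\Phi_n)\le W_{m,n}\le4\tau(\Phi_m-\Phi_n). \tag{4.3}
$$

*If the iterates are bounded, then so are the trial points. In that case (H$_0$) holds, and local $\nu$-Hölder continuity of $\nabla f$ suffices for (H$_\nu$).*

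*Proof.* Assume inductively that $s_{k-1}>0$ and $\Phi_{k-1}\le\Phi_0$. Since $\min Q_k^\gamma\le\varphi(x^{k-1})$, all trial points lie in $\{Q_k^\tau\le\Phi_0\}$. The function $g+\frac{\rho_g}2\|\cdot\|^2$ has an affine minorant and $1/\tau>\rho_g$. Hence this set is bounded, uniformly for $x^{k-1}$ in a bounded set. Thus the inequality in (H$_0$) holds at iteration $k$ for some $L$, and the last assertion of the lemma follows as well.

Consider a rejected trial $(\hat\gamma,\hat x)$ that satisfies the inequality in (H$_\nu$). Put $\hat e:=\Phi_{k-1}-\min Q_k^{\hat\gamma}\ge s_{k-1}$ and $d:=\|\hat x-x^{k-1}\|$. Rejection means that

$$
\zeta:=\frac{\hat e}4+\frac{d^2}{2\hat\gamma}<f(\hat x)-f(x^{k-1})-\langle v^{k-1},\hat x-x^{k-1}\rangle .
$$

The right side is at most $Ld^{1+\nu}\le L(2\hat\gamma\zeta)^{(1+\nu)/2}$. Hence $\zeta^\delta<2L^{1+\delta}\hat\gamma$, and

$$
\hat e^{\,\delta}<8L^{1+\delta}\hat\gamma . \tag{4.4}
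$$

With $\nu=0$, this shows that sufficiently small stepsizes are accepted.

The relations (4.1) follow from $E_k\le\varphi(x^{k-1})$, Step 3, $s_k=(1-p_k)a_k$, $\Phi_{k-1}-\Phi_k=p_ka_k$ and $p_k\le\frac12$. They complete the induction.

The model $Q_k^{\gamma_k}$ is $1/t_k$-strongly convex, and $\rho_f+1/\gamma_k=\rho+1/t_k$. Together with (2.1), this gives

$$
E_k+\frac{\|z-x^k\|^2}{2t_k}\le Q_k^{\gamma_k}(z)\le\varphi(z)+\Big(\rho+\frac1{t_k}\Big)\frac{\|z-x^{k-1}\|^2}2,
$$

which is (4.2). Taking $z=x^{k-1}$ proves the first part of (4.3). The second follows from $\gamma_ks_k\le t_ka_k\le4\gamma_ks_k$. ∎

Under (H$_\nu$), define

$$
\Gamma(h):=\min\Big\{\gamma_{\min},\ \kappa\lambda,\ \frac{h^\delta}{48L^{1+\delta}}\Big\}\qquad(h>0).
$$

This function is nondecreasing, and $\Gamma(ch)\le c\,\Gamma(h)$ for $c\ge1$. Call iteration $k$ *full* if $\gamma_k\ge\Gamma(a_k)$.

**Lemma 4.2** (Stepsizes). *Under (H$_\nu$), the first iteration is full. Every iteration $k$ that is not full satisfies $2\gamma_{k-1}\le\gamma_k<\kappa\lambda$.*

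*Proof.* Suppose that iteration $k$ is not full. Then $\gamma_k<\min\{\gamma_{\min},\kappa\lambda\}$, so $\rho t_k\le1$. By (2.1) and (4.3),

$$
a_k\le e_k+\tfrac12(\rho+1/t_k)\|x^k-x^{k-1}\|^2\le(2+\rho t_k)e_k\le3e_k .
$$

If the iteration had backtracked, (4.4) would apply with $\hat\gamma=2\gamma_k$ and $\hat e\ge e_k$. This would give $a_k^\delta<48L^{1+\delta}\gamma_k$, making the iteration full. Hence the first trial was accepted, and Step 1 forces $\gamma_k\ge2\gamma_{k-1}$. This is impossible for $k=1$. ∎

So the stepsizes are controlled by $a_k$, whereas stationarity is controlled by $S_k$. We must rule out long stretches in which $a_k$ is much smaller than $S_k$. We first record how $S_k$ evolves. Part (i) below adapts the envelope estimate of [4]. Part (ii) uses an earlier iterate as comparison point, as in [21].

**Lemma 4.3.** *Let $k\ge1$ and $0\le m\le n$, and write $T=T_{m,n}$ and $W=W_{m,n}$.*

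*(i) $S_k\ge S_{k-1}+\frac{t_k}\lambda(S_{k-1}-3a_k)$ and $t_k(S_{k-1}-e_k)\le2\lambda S_{k-1}$.*

*(ii) $\|x^n-x^m\|^2\le\exp\!\big(\frac T{2\lambda}\big)\big(3+\frac{2T}\lambda\big)W$.*

*(iii) $S_n\le2S_m+\frac3{2\lambda}\|x^n-x^m\|^2$. In particular, $S_n\le2S_m+1000\,W/\lambda$ if $T\le7\lambda$.*

*(iv) $S_m\le\exp(6T/\lambda)\,S_n$.*

*(v) If $T\ge3\lambda$, then $S_n\le C_\omega(\Phi_m-\Phi_n)$.*

*Proof.* (i) Let $z=\operatorname{prox}_{\lambda\varphi}(x^{k-1})$ and $D=\|x^{k-1}-z\|$. Then $\varphi(z)-\Phi_{k-1}=-S_{k-1}-D^2/(2\lambda)$, so (4.2) gives

$$
0\le\|x^k-z\|^2\le D^2-2t_k(S_{k-1}-e_k).
$$

Since $D^2\le4\lambda S_{k-1}$, the second claim follows. Using $z$ in the definition of $\varphi_\lambda(x^k)$, we also obtain $\varphi_\lambda(x^k)\le\varphi_\lambda(x^{k-1})-\frac{t_k}\lambda(S_{k-1}-e_k)$. The first claim now follows from $e_k\le\frac43a_k$ and $\Phi_{k-1}-\Phi_k\le t_ka_k/\lambda$.

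(ii) For $m<k\le n$ we have $\varphi(x^m)-\Phi_{k-1}\le\Phi_m-\Phi_n\le W/\lambda$. Iterating (4.2) with $z=x^m$ gives $\|x^n-x^m\|^2\le\exp(\rho T)(2TW/\lambda+\frac83W)$.

(iii) Use (2.4), $\Phi_n\le\Phi_m$ and $P(x^m)\le S_m$. The second claim follows from (ii), since $\frac32\cdot17\exp(3.5)<1000$.

(iv) By (i) and $a_k\le2S_k$, we have $S_{k-1}\le(1+6t_k/\lambda)S_k$.

(v) After increasing $m$, we may assume that $3\lambda\le T\le3\lambda+2\tau$. Let $S_j$ be the least of $S_m,\dots,S_{n-1}$. Summing (i) gives $3S_j\le S_n+3W/\lambda$. Parts (ii) and (iii) give $S_n\le2S_j+C_\omega W/\lambda$. Together these yield $S_n\le C_\omega W/\lambda$, and (4.3) finishes the proof. ∎

Call iteration $k$ *tight* if $a_k\le\kappa S_{k-1}$, and *loose* otherwise.

**Lemma 4.4.** *Let $m<n$, and suppose that one of the following holds:*

*(a) iterations $m+1,\dots,n$ are all tight;*

*(b) (H$_\nu$) holds and none of these iterations is full.*

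*Then $S_k\le3S_m$ for $m\le k\le n$, and $W_{m,n}\le24\kappa\lambda S_m$. In case (a), also $S_m\le S_{m+1}\le\dots\le S_n$.*

*Proof.* (a) For a tight iteration, Lemma 4.3(i) gives $t_k\le3\lambda$ and $S_k\ge(1+\frac{t_k}{2\lambda})S_{k-1}$. This proves monotonicity. Assume inductively that $S_{n-1}\le3S_m$. Then

$$
T_{m,n-1}\le2\lambda(S_{n-1}-S_m)/S_m\le4\lambda .
$$

Hence $T_{m,n}\le7\lambda$ and $W_{m,n}\le21\kappa\lambda S_m$. Lemma 4.3(iii) now gives $S_n\le(2+21000\kappa)S_m\le3S_m$.

(b) By Lemma 4.2 the stepsizes at least double and remain below $\kappa\lambda$, so $T_{m,n}\le4\kappa\lambda$. Let $\bar S:=\max_{m\le k\le n}S_k$. Since $a_k\le2S_k$, we have $W_{m,n}\le8\kappa\lambda\bar S$. Lemma 4.3(iii) gives $\bar S\le2S_m+8000\kappa\bar S$, and therefore $\bar S\le3S_m$. ∎

The next lemma is the main step. Its potential measures the distance from the iterate to all sublevel sets slightly below the merit, and it decreases whenever the slack is too small.

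**Lemma 4.5.** *Suppose that $0<H\le S_k$ for $m\le k\le n$. Then*

$$
H^3\sum_{k=m+1}^n\frac{t_k}{a_k^2}\le C\,W_{m,n}+\frac{72\lambda H^2}{s_m}.
$$

*The last term can be omitted if $H\le s_m$.*

*Proof.* For $m\le k\le n$ and $0<h\le H$, define

$$
d_k(h):=\operatorname{dist}\big(x^k,\{\varphi\le\Phi_k-h\}\big),\qquad \Psi_k:=\int_0^H\frac{d_k(h)^2}{h^4}\,dh .
$$

The function $d_k$ is nondecreasing and vanishes for $h\le s_k$.

*A bound on $d_k$.* Let $z=\operatorname{prox}_{\lambda\varphi}(x^k)$ and $u=h/S_k\le1$. Weak convexity gives

$$
\varphi\big(x^k+u(z-x^k)\big)\le(1-u)\Phi_k+u\Big(\varphi(z)+\tfrac\rho2\|z-x^k\|^2\Big)\le\Phi_k-h .
$$

By (2.3), it follows that

$$
d_k(h)^2\le u^2\|z-x^k\|^2\le4\lambda h^2/H. \tag{4.5}
$$

Hence $\Psi_m\le4\lambda/(Hs_m)$, and $\Psi_m=0$ if $H\le s_m$.

Now fix $k$ with $m<k\le n$. Write $a=a_k$, $t=t_k$ and $\eta=\Phi_{k-1}-\Phi_k$, so that $a=s_k+\eta$. We separate the two updates by setting

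$$
\tilde d(h):=\operatorname{dist}\big(x^k,\{\varphi\le\Phi_{k-1}-h\}\big),\qquad\tilde\Psi:=\int_0^H\frac{\tilde d(h)^2}{h^4}\,dh .
$$

Then $\tilde d(h)=0$ for $h\le a$, and $\tilde d(h+\eta)=d_k(h)$. In particular, $\tilde d(h)^2\le4\lambda h^2/H$ for $0<h\le H+\eta$.

*Moving the iterate.* We claim that

$$
\tilde\Psi-\Psi_{k-1}\le-\frac t{9a^2}+\frac{3t}{Ha}. \tag{4.6}
$$

If $a\ge H$, then $\tilde\Psi=0$ and the right side is nonnegative. Otherwise let $h\in[a,H]$, and apply (4.2) to a point $z$ of $\{\varphi\le\Phi_{k-1}-h\}$ nearest to $x^{k-1}$. Using (4.5), $\lambda\rho\le\frac12$ and $e_k\le\frac43a$, we get

$$
\tilde d(h)^2\le d_{k-1}(h)^2+\frac{2th^2}H+\frac83ta-2th .
$$

Integrating against $h^{-4}$ over $[a,H]$ yields

$$
\tilde\Psi\le\Psi_{k-1}+\frac{2t}{Ha}+\frac{8t}{9a^2}-\frac t{a^2}+\frac t{H^2},
$$

which implies (4.6). The constant $\frac34$ in Step 3 is what makes the coefficient of $t/a^2$ negative.

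*Lowering the merit.* We claim that

$$
\Psi_k-\tilde\Psi\le\frac{24t}{Ha}. \tag{4.7}
$$

If $s_k\ge H$, then $\Psi_k=0$ and there is nothing to prove. Otherwise, a change of variables gives

$$
\begin{aligned}
\Psi_k-\tilde\Psi&=\int_{s_k}^Hd_k(h)^2\Big(\frac1{h^4}-\frac1{(h+\eta)^4}\Big)dh+\int_H^{H+\eta}\frac{\tilde d(h)^2}{h^4}\,dh\\
&\le\frac{4\lambda}H\Big(\int_{s_k}^\infty\frac{4\eta}{h^3}\,dh+\frac\eta{H^2}\Big)\le\frac{12\lambda\eta}{Hs_k^2}.
\end{aligned}
$$

By the choice of weights, $\eta=\gamma_ks_k/\tau\le ts_k/\lambda$. Together with $s_k\ge a/2$, this proves (4.7).

*Summation.* By treating the cases $H\ge486a$ and $H<486a$ separately, we see that

$$
\frac{27}{Ha}\le\frac1{18a^2}+\frac{27\cdot486^2\,a}{H^3}.
$$

Adding (4.6) and (4.7) therefore gives $H^3t_k/a_k^2\le18H^3(\Psi_{k-1}-\Psi_k)+486^3t_ka_k$. Sum over $k$ and use the bounds on $\Psi_m$. ∎

Define

$$
b_k:=\frac{t_kS_k^3}{a_k^2},\qquad M:=\omega^3\tau(\Phi_0-\varphi_\star)+\frac{\lambda S_0^2}{s_0}.
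$$

Both $\Phi_0-\varphi_\star$ and $S_0$ are at most $\Phi_0-\inf\varphi$. The next result says that, on average, the slack is comparable to the envelope slack. It does not use (H$_\nu$).

**Proposition 4.6.** *We have $\sum_{k\ge1}b_k\le CM$. If iteration $m$ is loose, then $\sum_{k\ge m}b_k\le C\omega^3\sum_{k\ge m}t_ka_k$.*

*Proof.* Let $m$ be loose. By Lemma 4.3(iii), (4.3) and $t_m\le2\tau$,

$$
S_m\le2S_{m-1}+4t_ma_m/\lambda\le(2/\kappa+8\omega)a_m\le(3\omega/\kappa)a_m .
$$

Hence $b_m\le C\omega^3t_ma_m$.

Suppose that $m$ is followed by tight iterations $m+1,\dots,n$. For $m\le k\le n$, Lemma 4.4 gives

$$
s_m\le S_k\le3S_m\le(18\omega/\kappa)s_m .
$$

Lemma 4.5 with $H=s_m$ then yields $\sum_{k=m+1}^nb_k\le C\omega^3W_{m,n}$.

If iterations $1,\dots,n$ are tight, the same two lemmas with $H=S_0$ give $\sum_{k=1}^nb_k\le C(W_{0,n}+\lambda S_0^2/s_0)$.

These estimates extend to an infinite stretch of tight iterations by letting $n\to\infty$. Adding them over the loose iterations and the maximal tight stretches, and using (4.3), proves both claims. ∎

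**Theorem 4.7.** *Suppose that (A1)–(A3) and (H$_\nu$) hold. There is an absolute constant $C$ such that every run of Algorithm 3.1 satisfies*

$$
\sum_{k=1}^\infty\min\Big\{\min\{\gamma_{\min},\lambda\}\,S_k,\ \Big(\frac{S_k}L\Big)^{\frac2{1+\nu}}\Big\}\le CM, \tag{4.8}
$$

*where $S_k\ge P(x^k)\ge\frac\lambda4\|\nabla\varphi_\lambda(x^k)\|^2$. In particular, $S_k\to0$,*

$$
\sum_kP(x^k)^{\frac2{1+\nu}}<\infty,\qquad\text{and}\qquad\min_{j\le k}\|\nabla\varphi_\lambda(x^j)\|=o\big(k^{-\frac{1+\nu}4}\big).
$$

*Every accumulation point $x^\star$ satisfies $0\in\partial\varphi(x^\star)$ and $\varphi(x^\star)=\varphi_\star$.*

*Proof.* Put $\psi(h):=h\,\Gamma(h)$ and $\xi_k:=2S_k/a_k\ge1$. Then $\gamma_kS_k\le\xi_k^2\gamma_kS_k\le4b_k$ for all $k\ge1$.

Let $j$ be a full iteration. We have $\Gamma(S_j)\le\xi_j\Gamma(a_j)\le\xi_j\gamma_j$, so $\psi(S_j)\le4b_j$.

Now let $k>j$ precede the next full iteration. If $\gamma_k\ge\Gamma(S_k)$, then $\psi(S_k)\le4b_k$. Otherwise, Lemmas 4.2 and 4.4 give

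$$
2^{k-j}\gamma_j\le\gamma_k<\Gamma(S_k)\le3\xi_j\gamma_j,\qquad\psi(S_k)\le9\xi_j\gamma_jS_j .
$$

At most $\log_2(3\xi_j)\le2\xi_j$ indices are of this second kind. Together they contribute at most $18\xi_j^2\gamma_jS_j\le72b_j$. Therefore

$$
\sum_{k\ge j}\psi(S_k)\le76\sum_{k\ge j}b_k\qquad\text{for every full iteration }j. \tag{4.9}
$$

The $k$-th summand of (4.8) is at most $\psi(S_k)/\kappa$. Taking $j=1$ and applying Proposition 4.6 proves (4.8).

It follows that $S_k\to0$ and $\sum_kS_k^{1+\delta}<\infty$. The latter implies $\min_{j\le k}S_j^{1+\delta}=o(1/k)$.

If a subsequence converges to $x^\star$, continuity gives $\varphi_\lambda(x^\star)=\lim(\Phi_k-S_k)=\varphi_\star$. Lower semicontinuity gives $\varphi(x^\star)\le\varphi_\star$. Since $\varphi_\lambda\le\varphi$, we get $\varphi(x^\star)=\varphi_\star$ and $P(x^\star)=0$. By (2.3), $x^\star$ is stationary. ∎

### 4.1 Complexity

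**Corollary 4.8.** *Under the assumptions of Theorem 4.7, the following hold for every $\varepsilon>0$.*

*(i) The number of indices $k\ge1$ for which $x^k$ is not $\varepsilon$-stationary is at most*

$$
CM\max\Big\{\frac1{\min\{\gamma_{\min},\lambda\}\,\lambda\varepsilon^2},\ \Big(\frac L{\lambda\varepsilon^2}\Big)^{\frac2{1+\nu}}\Big\}.
$$

*(ii) With the doubling rule, the first $N$ iterations use $N$ subgradients and at most $4N+\log_2(\tau/\Gamma(s_0))$ trials.*

*Proof.* Each index counted in (i) has $S_k>\lambda\varepsilon^2/4$, so (i) follows from (4.8).

If iteration $k$ uses $n_k$ trials, then $\gamma_k\le2^{2-n_k}\gamma_{k-1}$. Hence $\sum_{k\le N}n_k\le2N+\log_2(\tau/\gamma_N)$. By (4.1), $a_k\ge4^{-k}s_0$. If $j\le N$ is the last full iteration, Lemma 4.2 gives $\gamma_N\ge\gamma_j\ge\Gamma(a_j)\ge4^{-N}\Gamma(s_0)$. This proves (ii). ∎

For $G$-Lipschitz $f$, the doubling rule thus reaches an $\varepsilon$-stationary point in $\mathcal O(\varepsilon^{-4})$ oracle calls, for any fixed admissible parameters. This matches the exponent of the lower bound in [16].

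The choice of parameters affects only the constant. For example, let $\rho>0$, $\gamma_{\min}=\tau=\lambda=1/(2\rho)$ and $s_0=\Delta\ge\varphi(x^0)-\inf\varphi$. Then $M\le6\lambda\Delta$, and the count in (i) is at most

$$
C\rho\Delta\big(\varepsilon^{-2}+G^2\varepsilon^{-4}\big).
$$

For $\varepsilon\le G$, this is the order obtained in [4] for finding one $\varepsilon$-stationary point with a stepsize tuned to the horizon. Here it bounds the total number of exceptional iterates, for all $\varepsilon$ in the same run.

**Corollary 4.9** (Finite termination). *Under the assumptions of Theorem 4.7, the test (3.1) is met within $\mathcal O(\varepsilon^{-4/(1+\nu)})$ iterations as $\varepsilon\to0$. Whenever it is met, $x^n$ is $C_\omega\varepsilon$-stationary.*

*Proof.* The second claim follows from Lemma 4.3(v) and (2.3).

Suppose that the test fails at $n$. If $\gamma_1+\dots+\gamma_n<3\tau$, Lemma 4.3(iv) gives $S_n\ge\exp(-36\omega)s_0$. Otherwise, choose $m$ with $3\tau\le\gamma_{m+1}+\dots+\gamma_n\le4\tau$. The same lemma gives

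$$
\tau\varepsilon^2<\Phi_m-\Phi_n=\sum_{k=m+1}^n\gamma_ks_k/\tau\le4\exp(48\omega)S_n .
$$

In both cases $S_n\ge\min\{s_0,\tau\varepsilon^2\}/C_\omega$, and (4.8) bounds the number of such $n$. ∎

Theorem 4.7 also extends to some nonconvex constraints. Call a closed set $Z$ *$r$-proximally smooth* if

$$
\langle u,z-x\rangle\le\frac{\|u\|}{2r}\|z-x\|^2
$$

for all $x,z\in Z$ and all proximal normals $u$ to $Z$ at $x$. Products of unit spheres have this property with $r=1$. The gap $P$ remains a stationarity measure in this setting. By Ekeland's principle, some $y$ satisfies $\|y-x\|\le\sqrt{\lambda P(x)}$ and $\operatorname{dist}(0,\partial\varphi(y))\le2\sqrt{P(x)/\lambda}$.

**Corollary 4.10.** *Assume (A1) and (A3). Let $f$ be $G$-Lipschitz, and let $g=\iota_Z$ with $Z$ nonempty and $r$-proximally smooth. Use $\rho_g:=G/r$ in the conditions on $\tau$ and $\lambda$. Then (4.8) holds with $\nu=0$ and $L=2G$, with $P(x^k)$ in place of $S_k$, and with $s_0+\lambda G^2$ in place of $S_0$ in $M$.*

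*Proof.* We use a variant of the proximal hull [20, Ex. 1.44]. Let

$$
\tilde g(z):=\sup\big\{\langle u,z-x\rangle-\tfrac{\rho_g}2\|z-x\|^2:\ x\in Z,\ u\text{ a proximal normal at }x,\ \|u\|\le G\big\}.
$$

This function is finite and $\rho_g$-weakly convex, and it vanishes on $Z$.

Let $x\in Z$, $v\in\partial f(x)$ and $\gamma\le\tau$, and let $\bar x$ be a projection of $x-\gamma v$ onto $Z$. Then $u=(x-\gamma v-\bar x)/\gamma$ is a proximal normal at $\bar x$ with $\|u\|\le\|v\|\le G$. Hence $u\in\partial\tilde g(\bar x)$, and $\bar x=\operatorname{prox}_{\gamma\tilde g}(x-\gamma v)$. Every run for $f+\iota_Z$ is therefore a run for $f+\tilde g$.

The proof of (4.8) uses (A3) only to bound $\Phi_k$ from below, so it applies to this run. Since $\tilde g\le\iota_Z$, the envelope slacks of $f+\tilde g$ dominate $P(x^k)$. Finally, $\tilde g\ge-\frac{\rho_g}2\|\cdot-x^0\|^2$, so the initial envelope slack is at most $s_0+\lambda G^2$. ∎

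### 4.2 Convergence of the Iterates and Rates

The standard KL argument [2] bounds a subgradient by the length of a single step. Such a bound fails for subgradient steps across a kink. We apply the argument instead to windows of comparable total stepsize, a device from stochastic approximation [22]. Lemma 4.3(v) supplies the missing estimate.

**Theorem 4.11.** *Suppose that (A1)–(A3) hold, that the iterates of Algorithm 3.1 are bounded, and that $\varphi$ has the KL property at their accumulation points. Then $x^k$ converges to a point $x^\star$ with $0\in\partial\varphi(x^\star)$.*

*Suppose in addition that $\varphi$ has exponent $\vartheta\in[\frac12,1)$ at $x^\star$ and that (H$_\nu$) holds, as it always does here for $\nu=0$. Put $q:=4\vartheta/(1+\nu)\ge1$.*

*(i) If $q=1$, then $\varphi(x^k)$ and $x^k$ converge R-linearly.*

*(ii) If $q>1$, then*

$$
|\varphi(x^k)-\varphi(x^\star)|=\mathcal O\big(k^{-\frac1{q-1}}\big),\qquad\|x^k-x^\star\|=\mathcal O\big(k^{-\frac{1-\vartheta}{q-1}}\big).
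$$

*Proof.* In this proof, $K$ denotes positive constants that may depend on the problem and the run, but not on the indices. Let $R_k:=\Phi_k-\varphi_\star>0$. By Lemma 4.1 and Theorem 4.7, $S_k\to0$. The accumulation points form a compact set of stationary points on which $\varphi=\varphi_\star$. Let $\phi$ satisfy (2.2) near this set.

*A KL inequality for the merit.* Let $z^k=\operatorname{prox}_{\lambda\varphi}(x^k)$. By (2.3),

$$
z^k-x^k\to0,\qquad\Phi_k-3S_k\le\varphi(z^k)\le\Phi_k,\qquad\operatorname{dist}(0,\partial\varphi(z^k))\le2\sqrt{S_k/\lambda}.
$$

If $R_k>6S_k$ and $k$ is large, then $\varphi(z^k)-\varphi_\star\in[R_k/2,R_k]$, and (2.2) gives $2\phi'(R_k/2)\sqrt{S_k/\lambda}\ge1$. If $R_k\le6S_k$, then $\sqrt{6S_k/R_k}\ge1$. Thus the concave function $\chi(r):=\frac4{\sqrt\lambda}\phi(r/2)+2\sqrt{6r}$ satisfies

$$
\chi'(R_k)\sqrt{S_k}\ge1\qquad\text{for all large }k. \tag{4.10}
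$$

*Convergence.* Since $S_k\to0$, Lemma 4.3(iv) implies $\sum_kt_k=\infty$. Fix a large $n_0$, and let $n_{i+1}$ be the first index with $T_{n_i,n_{i+1}}\ge3\lambda$. Then $T_{n_i,n_{i+1}}\le3\lambda+2\tau$. With $D_i:=R_{n_i}-R_{n_{i+1}}$, Lemma 4.3(ii) and (v) give

$$
\max_{n_i\le k\le n_{i+1}}\|x^k-x^{n_i}\|^2\le KD_i,\qquad S_{n_{i+1}}\le KD_i .
$$

By (4.10) and concavity of $\chi$,

$$
2\sqrt{D_{i+1}}-\sqrt{D_i}\le\frac{D_{i+1}}{\sqrt{D_i}}\le K\big(\chi(R_{n_{i+1}})-\chi(R_{n_{i+2}})\big).
$$

Summing gives $\sum_i\sqrt{D_i}\le2\sqrt{R_{n_0}}+K\chi(R_{n_0})$. Hence $\sup_{k\ge n_0}\|x^k-x^{n_0}\|\le K\chi(R_{n_0})$. Since $n_0$ was any large index, the sequence converges, and

$$
\|x^k-x^\star\|\le K\chi(R_k)\qquad\text{for all large }k. \tag{4.11}
$$

*A tail estimate.* Summing Lemma 4.3(i) over all $k>i$, and using $S_k\to0$ and (4.3), gives

$$
S_i\le12\omega R_i . \tag{4.12}
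$$

If the iterations $i+1,\dots,n$ satisfy either hypothesis of Lemma 4.4, it follows that

$$
R_i-R_n\le W_{i,n}/\tau\le24\kappa S_i/\omega\le R_i/2 .
$$

There are infinitely many full iterations, by Lemma 4.2. There are also infinitely many loose ones, because $0<S_k\to0$ and tight iterations do not decrease $S_k$. For large $m$, let $j\le m$ be the last full iteration and let $i\le j$ be the last loose one. The preceding display gives $R_i\le2R_j\le4R_m$. By (4.9), Proposition 4.6 and (4.12),

$$
\sum_{k\ge m}\psi(S_k)\le76\sum_{k\ge i}b_k\le K\sum_{k\ge i}t_ka_k\le K(S_i+R_i)\le KR_m . \tag{4.13}
$$

*Rates.* With exponent $\vartheta\ge\frac12$, we have $\chi(r)\le Kr^{1-\vartheta}$ and $\chi'(r)\le Kr^{-\vartheta}$ for small $r$. Then (4.10) gives $R_k^{2\vartheta}\le KS_k$. Hence $R_k^q\le KS_k^{1+\delta}\le K\psi(S_k)$ for large $k$, and (4.13) becomes

$$
\sum_{k\ge m}R_k^q\le KR_m .
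$$

For small $r$, apply this at the first index with $R_m\le r$. It shows that at most $Kr^{1-q}$ indices satisfy $r/2<R_k\le r$. Summing over dyadic values of $r$, we find that $R_k$ decays geometrically if $q=1$, and that $R_k=\mathcal O(k^{-1/(q-1)})$ if $q>1$. The claims follow from (4.11) and $|\varphi(x^k)-\varphi_\star|\le R_k+S_k\le KR_k$. ∎

For example, when $\vartheta=\frac12$ the last iterate satisfies $|\varphi(x^k)-\varphi(x^\star)|=\mathcal O(1/k)$ for nonsmooth $f$. With the same parameters, convergence is linear if $\nabla f$ is locally Lipschitz.

## 5 Comparison with Simpler Stepsize Strategies

Fix $\lambda>0$ and let $g=0$. Consider convex $1$-Lipschitz functions with $f(x^0)-\min f\le1$. On this class $P\le\lambda/2$. With $\gamma_{\min}=\tau=\lambda$ and $s_0=1$, Theorem 4.7 therefore gives the uniform bound $\sum_kP(x^k)^2\le C\lambda$. No stepsize schedule has such a bound.

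**Proposition 5.1.** *Let $(\gamma_k)$ be any positive sequence and let $B>0$. There is an instance of this class on $\mathbb R$ for which the iterates $x^k=x^{k-1}-\gamma_kv^{k-1}$, with $v^{k-1}\in\partial f(x^{k-1})$, satisfy $\sum_kP(x^k)^2\ge B$.*

*Proof.* Suppose first that $\sum_k\gamma_k^2=\infty$. Take $f=|\cdot|$, and choose $x^0\in(0,1)$ outside the countable set of finite signed sums of stepsizes. No iterate is zero, so $|x^k|+|x^{k-1}|\ge\gamma_k$. Since $P(x)\ge\frac12\min\{|x|,\lambda\}$, the series diverges.

Otherwise, $\sigma_N:=\gamma_1+\dots+\gamma_N=o(\sqrt N)$, by the Cauchy–Schwarz inequality applied to the tails. Take $\theta=(1+\lambda+\sigma_N)^{-1/2}$, $f=\theta|\cdot|$ and $x^0=1/\theta$. For $k\le N$ we have $x^k=1/\theta-\theta\sigma_k>\theta\lambda$, so $P(x^k)=\lambda\theta^2/2$. The series is therefore at least $N\lambda^2/(4(1+\lambda+\sigma_N)^2)$, which tends to infinity with $N$. ∎

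Weights bounded away from zero, including the monotone choice $p_k=1$, also fail. The following example is of the type studied by Asl and Overton [1].

**Example 5.2.** Replace the weights in Step 4 by any $p_k\in[p,1]$, where $p>0$. Let

$$
\theta=\sqrt{p/8},\qquad f(x)=\theta|x_1|+|x_2|,\qquad x^0=\big(\theta(\lambda+4(1+s_0)/p),\ 1\big),
$$

and use subgradients whose second component is $\pm1$. Every accepted step has $a_k\ge\frac34e_k\ge\frac38\gamma_k$. With $\sigma_k=\gamma_1+\dots+\gamma_k$, it follows that

$$
\theta x_1^0-\theta^2\sigma_k\le f(x^k)\le\Phi_k\le\theta x_1^0+1+s_0-\tfrac38p\,\sigma_k .
$$

Hence $\sigma_k\le4(1+s_0)/p$ and $x_1^k\ge\theta\lambda$. Every iterate therefore has $\|\nabla\varphi_\lambda(x^k)\|\ge\theta$, whatever trial stepsizes are used.

## 6 Conclusions

For weakly convex composite problems that are bounded below, an averaged nonmonotone line search can select subgradient stepsizes without a schedule or an external tolerance. For Lipschitz $f$, it attains the optimal order $\varepsilon^{-4}$ and bounds the total number of iterates that are not $\varepsilon$-stationary. It adapts to Hölder smoothness, and its bounded runs converge under the KL property.

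The absolute constants in our proofs are very large, and we make no claim about practical performance. The analysis uses the ratio test of Step 3. We do not know whether the weaker acceptance test of [7], combined with our weights, has the same complexity. Complexity bounds for this method with nonsmooth $f$ and general lsc $g$ also remain open.

## References

[1] A. Asl and M. L. Overton, Analysis of the gradient method with an Armijo–Wolfe line search on a class of non-smooth convex functions, *Optim. Methods Softw.* 35 (2020).

[2] H. Attouch, J. Bolte, and B. F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems, *Math. Program.* 137 (2013).

[3] J. Bolte, S. Sabach, and M. Teboulle, Proximal alternating linearized minimization for nonconvex and nonsmooth problems, *Math. Program.* 146 (2014).

[4] D. Davis and D. Drusvyatskiy, Stochastic model-based minimization of weakly convex functions, *SIAM J. Optim.* 29 (2019).

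[5] D. Davis, D. Drusvyatskiy, and Z. Shi, Stochastic optimization over proximally smooth sets, *SIAM J. Optim.* 35 (2025).

[6] D. Davis and B. Grimmer, Proximally guided stochastic subgradient method for nonsmooth, nonconvex problems, *SIAM J. Optim.* 29 (2019).

[7] A. De Marchi, Proximal gradient methods beyond monotony, *J. Nonsmooth Anal. Optim.* 4 (2023), 10290.

[8] O. P. Ferreira, G. N. Grapiglia, E. M. Santos, and J. C. O. Souza, A subgradient method with non-monotone line search, *Comput. Optim. Appl.* 84 (2023).

[9] J.-L. Goffin and K. C. Kiwiel, Convergence of a simple subgradient level method, *Math. Program.* 85 (1999).

[10] L. Grippo, F. Lampariello, and S. Lucidi, A nonmonotone line search technique for Newton's method, *SIAM J. Numer. Anal.* 23 (1986).

[11] X. Jia and K. Wang, Convergence analysis of nonmonotone proximal gradient methods under local Lipschitz continuity and Kurdyka–Łojasiewicz property, arXiv:2411.19256 (2024).

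[12] C. Kanzow, J. Krüger, and L. Lehmann, Projected subgradient methods for a class of nonsmooth and nonconvex optimization problems, arXiv:2609.02517 (2026).

[13] C. Kanzow and L. Lehmann, Convergence of nonmonotone proximal gradient methods under the Kurdyka–Łojasiewicz property without a global Lipschitz assumption, arXiv:2411.12376 (2024).

[14] C. Kanzow and P. Mehlitz, Convergence properties of monotone and nonmonotone proximal gradient methods revisited, *J. Optim. Theory Appl.* 195 (2022).

[15] K. Kume and I. Yamada, Asymptotic analysis of gradient mapping-type stationarity measure for the sum of nonconvex nonsmooth functions and applications to proximal gradient-type algorithms, arXiv:2609.03950 (2026).

[16] J. Li and S. Pan, Optimal oracle complexity for weakly convex optimization, arXiv:2608.03246 (2026).

[17] J. Liang, R. D. C. Monteiro, and H. Zhang, Proximal bundle methods for hybrid weakly convex composite optimization problems, preprint (2023).

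[18] F.-Y. Liao and Y. Zheng, A proximal descent method for minimizing weakly convex optimization, preprint (2025).

[19] Yu. Nesterov, Universal gradient methods for convex optimization problems, *Math. Program.* 152 (2015).

[20] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, 1998.

[21] O. Shamir and T. Zhang, Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes, *Proc. ICML* (2013).

[22] V. B. Tadić, Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema, *Stochastic Process. Appl.* 125 (2015).

[23] A. Themelis, L. Stella, and P. Patrinos, Forward-backward envelope for the sum of two nonconvex functions: further properties and nonmonotone linesearch algorithms, *SIAM J. Optim.* 28 (2018).

[24] Ph. L. Toint, Non-monotone trust-region algorithms for nonlinear optimization subject to convex constraints, *Math. Program.* 77 (1997).

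[25] M. Xie, An adaptive proximal framework for stochastic weakly convex optimization, arXiv:2606.17285 (2026).

[26] H. Zhang and W. W. Hager, A nonmonotone line search technique and its application to unconstrained optimization, *SIAM J. Optim.* 14 (2004).

[27] Z. Zhang and S. Sra, Linearly convergent algorithms for nonsmooth problems with unknown smooth regions, arXiv:2507.19465 (2025).
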